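# Jitter-ANOVA: Screening interactions in polynomial time for strongly dependent features

Claude

*Autonomous unpublished manuscript*

## Abstract

To replace a black-box model by a functional ANOVA model, one must first decide which of about $p^K$ interactions of order at most $K$ to keep. For independent features, the Goldreich–Levin algorithm does this in polynomial time. We prove such a theorem for features whose distribution is unknown and whose dependence may be strong and of any form. The only requirement is that each feature carries some noise of its own. This covers every distribution perturbed by independent resampling, and bounded-degree Markov random fields at every temperature. Given unlabeled data and any bounded black box, our algorithm finds all interactions of strength at least $\tau$ with $\mathrm{poly}(2^K/\tau)\,p\log p$ calls, at a fixed noise level. It returns a list whose length does not depend on $p$. The selected interactions approximate the black box within a factor $O_K(s)$ of the best model with $s$ components, and within a factor $O_K(1)$ under a Poincaré inequality. Under standard hardness assumptions, the exponent of $s$ is optimal, and the noise condition cannot be replaced by upper and lower bounds on the density.

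## 1 Introduction

A functional ANOVA model writes a prediction as a sum of low-dimensional components,
$$g(x)=\sum_{S\in\mathcal F}g_S(x_S),$$
which can be inspected one at a time. Meta-ANOVA, due to Choi, Park, Park, Kim and Kim [1], converts a trained black box $f$ into such a model. It scores sets of features by finite differences of $f$, and it examines a set only if all its subsets scored highly. It needs only data rows and calls to $f$. Its cost is proportional to the number of sets examined, which the authors conjecture to be small on numerical evidence.

This number can be large. Let $X$ be uniform on $\{\pm1\}^p$ with $p>2K$, and let
$$f(x)=\tfrac12x_1\cdots x_K+\tfrac12x_{K+1}\cdots x_p. \tag{1}$$
There is one interaction of order at most $K$. However, proper subsets of equal size in the two blocks have equal scores. Any thresholds that keep $\{1,\dots,K\}$ therefore keep $\binom{p-K}{K}$ other sets.

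For independent features there is a classical remedy. Resampling a constant fraction of the features damps the high-order part of $f$ and preserves the distribution. For dependent features, resampling produces points unlike any data row, where a trained model may behave arbitrarily [2, 3]. The perturbation can be made safe by lowering its rate to about $p^{-1/2}$ per feature, but then it no longer damps a product of $p^{1/3}$ features.

We show that a safe amount of perturbation is enough if it is allocated adaptively, and separately for each candidate interaction. We call the resulting algorithm Jitter-ANOVA. Our results are the following.

- **Screening (Theorem 3.5).** If every feature carries some independent noise, all strong interactions of any bounded black box can be listed in polynomial time, up to order $K=O(\log p)$. No model of the features, weak dependence, smoothness or sparsity is required.
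- **Approximation (Theorem 3.7).** The selected interactions compete with every model having $s$ components. The factor lost is linear in $s$ in general, and is free of $s$ and $p$ under a Poincaré inequality.
- **Limits (Theorems 3.8 and 3.9).** Improving the factor to $s^{1-c}$ is W[1]-hard. Screening under a bounded density alone is as hard as learning sparse parities with noise.
- **Scope (Proposition 4.1).** Bounded-degree Markov random fields satisfy the noise condition at every temperature.

Section 2 reviews earlier work. Section 3 presents the method and its guarantees, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related works

### 2.1 Interaction screening

Hooker [4] searched the subsets of features level by level with a monotone importance measure, following the Apriori algorithm [5]. Meta-ANOVA [1] does so with derivatives, and proves consistency of its scores when the black box converges in the supremum norm. We keep this search and change the score.

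Among later methods, TabDistill [6] selects components by sparse Fourier recovery on masked inputs. SCAN [7] avoids enumeration by gradient training, and its statistical theory concerns a global least squares minimizer. To our knowledge, none of these methods has a polynomial-time guarantee for a general black box with dependent features.

### 2.2 Learning with queries

The large Fourier coefficients of a black box can be found in polynomial time under the uniform distribution [8, 9], and the method extends to product distributions. Heidari and Khardon [10] extend it to distributions given as Bayesian networks. Their basis depends on the network, and a function of few features need not be sparse in it. Their learning guarantees accordingly need further structure, such as a tree with bounded influences. Chandrasekaran, Gaitonde, Moitra and Vasilyan [11] analyze regression on all low-degree terms under high-temperature conditions. With no condition on the distribution, queries do not help agnostic learning [12].

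Two works are closest to ours. Awasthi, Feldman and Kanade [13] grow sets by local differences under unknown log-Lipschitz distributions. Their target must be a sparse polynomial, possibly with random label noise, whereas ours is arbitrary. Bshouty, Mossel, O'Donnell and Servedio [14] search level by level with noise-damped scores under the uniform distribution. We take the idea of damping from them. What is new here is to choose the noise by penalized local search, and to prove that this controls the search under unknown dependence. One step uses the standard proof of Chang's inequality [15].

## 3 Proposed method

Let $X=(X_1,\dots,X_p)$ have an unknown law $P$ on a product of standard Borel spaces, and write $\|u\|^2=\mathbb E\,u(X)^2$. We observe independent rows $X^1,\dots,X^n\sim P$, and we can evaluate a measurable function $f$ with $|f|\le1$.

### 3.1 Strength of an interaction

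For each feature, fix a Markov kernel $Q_j$ that can be simulated. Thus $Q_ju(x)$ is the mean of $u$ after the coordinate $x_j$ is perturbed. Put
$$D_j=I-Q_j,\qquad D_S=\prod_{j\in S}D_j.$$
There are two main choices. The *shift kernel* moves $x_j$ to $x_j+h$, so that $D_S$ is a mixed finite difference as in [1]. The *resampling kernel* redraws $x_j$ from a reference law $\mu_j$.

**Assumption 3.1 (noisy features).** There is a latent variable $Z$ such that, given $Z=z$, the features are independent with laws $\nu_j^z$, and
$$\nu_j^zQ_j\le B\,\nu_j^z\qquad\text{for all } j \text{ and } z.$$

Here $\nu_j^zQ_j$ is the law of the perturbed feature. For resampling kernels the condition reads $\nu_j^z\ge\mu_j/B$. Nothing is assumed about the dimension or the law of $Z$. The algorithm knows $B\ge1$, but it never observes or estimates $Z$.

We define the *strength* of the interaction $S$ by
$$\sigma_S^2(f)=\mathbb E\Big[\big(\mathbb E[D_Sf(X)\mid X_S,Z]\big)^2\Big].$$
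By Jensen's inequality, it dominates two quantities that do not involve $Z$:
$$\big(\mathbb E\,D_Sf(X)\big)^2\le\big\|\mathbb E[D_Sf\mid X_S]\big\|^2\le\sigma_S^2(f). \tag{2}$$
For shift kernels, these measure the average interaction effect and the local effect that underlies ALE plots [16]. If $S$ is a maximal component of $f$, then $\sigma_S(f)=\|D_Sf\|$. For the uniform law on $\{\pm1\}^p$, with constant $Z$ and uniform resampling, $\sigma_S(f)$ is the absolute Fourier coefficient $|\hat f(S)|$.

### 3.2 Importance score for interactions

Fix $\theta\in(0,1]$ and let $\alpha=\theta/(8\sqrt B)$. A *jitter* is a vector $m$ of $p$ nonnegative integers. Its operator and its cost are
$$T_m=\prod_{j=1}^p(I-\alpha D_j)^{m_j},\qquad \omega(m)=\exp\Big(\theta^2\sum_jm_j^2\Big).$$
The operator $T_m$ applies $Q_j$ a $\mathrm{Binomial}(m_j,\alpha)$ number of times to each feature $j$. The importance score of a set $U$ under the jitter $m$ is
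$$W(U,m)=4^{-|U|}\,\|T_mD_Uf\|^2\in[0,1].$$

The first theorem says that a cheap jitter cannot hide a strong interaction.

**Theorem 3.2.** *Under Assumption 3.1, for all $U\subseteq S$ and all $m$,*
$$\sigma_S^2(f)\le(8B)^{|S|}\,\omega(m)\,W(U,m).$$

The second says that if many extensions of $U$ score highly, then some additional jitter lowers the score of $U$. Let $e_j$ be the $j$th unit vector.

**Theorem 3.3.** *Under Assumption 3.1, fix $U$ and $m$, and let $W=W(U,m)>0$. There are numbers $a_j\ge0$ with $\sum_ja_j^2\le\frac12B^2W^2\log(1/W)$ such that, for every $j\notin U$,*
$$2\,W(U\cup\{j\},m)\le a_j+\frac{W(U,m)-W(U,m+e_j)}{\alpha}.$$

### 3.3 Estimation of the importance scores

Given an order $K\ge1$, a strength $\tau\in(0,1]$ and a failure probability $\delta\in(0,1)$, set
$$\gamma=\frac{\tau}{2(8B)^K},\qquad L=\log\frac1\gamma,\qquad\theta=\frac{\gamma}{40\sqrt B},\qquad\zeta=\frac{\theta^2\gamma^2}{4}.$$

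To estimate $W(U,m)$, take a row $X^i$ and a uniformly random subset $A\subseteq U$. For each $j$, apply $Q_j$ to the row $\mathbf 1\{j\in A\}+\mathrm{Binomial}(m_j,\alpha)$ times, independently over $j$. Let $Y_i$ be $(-1)^{|A|}$ times the value of $f$ at the resulting point. Then
$$\mathbb E[Y_i\mid X^i]=2^{-|U|}T_mD_Uf(X^i).$$
Draw a second copy $Y_i'$ from the same row with fresh randomness. Let $\widehat W(U,m)$ be the average of the products $Y_iY_i'$, clipped to $[0,1]$. Each estimate is computed when it is first needed and then stored.

Call $(U,m)$ *admissible* if $|U|\le K$ and $\omega(m)\le2/\gamma$.

**Lemma 3.4.** *Let $n=\lceil2\zeta^{-2}\{3L\theta^{-2}\log(p+1)+\log(2/\delta)\}\rceil$. With probability at least $1-\delta$, we have $|\widehat W-W|\le\zeta$ at every admissible pair.*

### 3.4 Jitter-ANOVA algorithm

**Step 1: Screening interactions.** The ancestors of $S$ are $\mathcal A(S)=\{S\setminus\{j\}:j\in S\}$. The jitter is tuned to lower the penalized score
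$$\Phi(U,m)=\omega(m)^2\,\widehat W(U,m).$$

> **Algorithm 1: Interaction screening**
>
> Set $\mathcal S_0=\{\emptyset\}$. For $k=0,\dots,K$, process each $S\in\mathcal S_k$ as follows.
>
> 1. *Start.* Let $m$ minimize $\Phi(S,m)$ over $\{0\}\cup\{m_U:U\in\mathcal A(S)\}$.
> 2. *Test.* If $\omega(m)\widehat W(S,m)<\gamma$, reject $S$ and go to the next set.
> 3. *Move.* If $\Phi(S,m+e_j)\le e^{-\theta^2}\Phi(S,m)$ for some $j\in[p]$, replace $m$ by $m+e_j$ and return to the test.
> 4. Otherwise accept $S$ and set $m_S=m$.
>
> After level $k$, let $\mathcal C_k$ be its accepted sets, and put $\mathcal S_{k+1}=\{S:|S|=k+1,\ \mathcal A(S)\subseteq\mathcal C_k\}$.
>
> Return $\mathcal R=\{\emptyset\}\cup\mathcal C_1\cup\dots\cup\mathcal C_K$.

A nonempty family of sets is *hierarchical* if it is closed under taking subsets. The output $\mathcal R$ is hierarchical. The following is our main result.

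**Theorem 3.5.** *Let Assumption 3.1 hold, let $|f|\le1$, and put $M=(8B)^K/\tau$. With $n=M^{O(1)}\log(2p/\delta)$ rows, the following hold with probability at least $1-\delta$.*

1. *$\mathcal R$ contains every $S$ with $|S|\le K$ and $\sigma_S^2(f)\ge\tau$.*
2. *$|\mathcal R|\le8\,(17B)^{5K}\,\tau^{-3}$.*
3. *Algorithm 1 makes $M^{O(1)}\,p\log(2p/\delta)$ calls to $f$. Its running time is polynomial in $M$, $p$ and $\log(1/\delta)$, counting a call to $f$ or a draw from $Q_j$ as one step.*

*All exponents are absolute constants.*

By (2), the list contains every interaction with a large average or local effect.

**Remark (extrapolation).** Fix an admissible pair. If a set has $P$-probability $\varepsilon$, then a query made for this pair falls in it with probability at most $\{2(2B)^K\varepsilon/\gamma\}^{1/2}$; see Appendix A.2. This bound does not depend on $p$.

For a family $\mathcal F$, let $\mathcal H_{\mathcal F}$ be the space of sums $\sum_{S\in\mathcal F}g_S(x_S)$ with square-integrable terms. When $f$ estimates a true function $f_0$, its mean squared error controls everything that is missed.

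**Corollary 3.6.** *Let $f_0\in\mathcal H_{\mathcal F}$, where $\mathcal F$ is hierarchical and has $s$ sets, each of size at most $K$. On the event of Theorem 3.5,*
$$\sum_{S\notin\mathcal R}\sigma_S^2(f_0)\le2s\tau+2(4B)^K\|f-f_0\|^2.$$

**Step 2: Fitting the selected interactions.** We approximate $f$ within $\mathcal H_{\mathcal R}$. Write
$$\operatorname{err}(\mathcal F)=\inf_{g\in\mathcal H_{\mathcal F}}\|f-g\|^2.$$

**Theorem 3.7.** *Use resampling kernels. On the event of Theorem 3.5, every hierarchical $\mathcal F$ with $s$ sets of size at most $K$ satisfies*
$$\operatorname{err}(\mathcal R)\le8\kappa\operatorname{err}(\mathcal F)+2\kappa s\tau,$$
*where $\kappa$ may be chosen as follows.*

*(a) In general, $\kappa=s\,(9B)^K$.*

*(b) Suppose also that $\nu_j^z\le B\mu_j$ for all $j,z$, and that for some $\Lambda\ge1$,*
$$\operatorname{Var}u(X)\le\Lambda\sum_j\|D_ju\|^2\qquad\text{for all }u\in L^2(P). \tag{3}$$
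*Then $\kappa=K!\,(2\Lambda B^2)^K$.*

The Poincaré inequality (3) holds if the random-scan Gibbs sampler for $P$ has spectral gap at least $1/(\Lambda p)$. Taking $\tau=\varepsilon/(2\kappa s)$ makes the additive error $\varepsilon$, at a cost polynomial in $s$ and $1/\varepsilon$. If each feature has at most $q$ levels, Step 2 is a linear regression with at most $q^K|\mathcal R|$ coefficients.

### 3.5 Remarks about computational complexity

In this subsection the features take values in $\{\pm1\}$, and $Q_j$ resamples uniformly.

The *$K$-vector sum problem* asks whether a vector $b_0$ over $\mathbb F_2$ is a sum of at most $K$ of the given vectors $b_1,\dots,b_d$. It is W[1]-hard with parameter $K$ [17]. Hence the next theorem shows that the exponent of $s$ in Theorem 3.7(a) is optimal, unless W[1] has randomized fixed-parameter algorithms.

**Theorem 3.8.** *Let $c\in(0,1)$ and let $\varphi$ be computable. Suppose an algorithm with access to rows and to $f$ runs in time $\varphi(K)\,\mathrm{poly}(p,s,1/\varepsilon)$. Suppose that, whenever Assumption 3.1 holds with $B=2$, it returns with probability at least $2/3$ a family $\mathcal R$ of sets of size at most $K$ such that*
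$$\operatorname{err}(\mathcal R)\le\varphi(K)\,s^{1-c}\operatorname{err}(\mathcal F)+\varepsilon$$
*for all hierarchical $\mathcal F$ with at most $s$ sets of size at most $K$. Then the $K$-vector sum problem has a randomized fixed-parameter algorithm.*

Theory for functional ANOVA models usually assumes a density bounded above and below. This does not suffice for efficient screening. Write $\chi_S(x)=\prod_{j\in S}x_j$. In the *sparse noisy parity problem*, one must find a set $S$ of size $K$ from independent pairs $(x,y)$, where $x$ is uniform and $y$ equals $\chi_S(x)$ flipped with probability $1/4$. For $K=O(\log p)$, the best known algorithms take time $p^{\Omega(K)}$; see [18].

**Theorem 3.9.** *Let $1\le K\le p/4$. Suppose an algorithm runs in time $T\le2^{p/4}$ and lists, with probability at least $2/3$, all $S$ with $|S|\le K$ and $\|\mathbb E[D_Sf\mid X_S]\|^2\ge4^{-K-2}$. Suppose it does so for every $|f|\le1$ and every $P$ whose density relative to the uniform law lies in $[1/3,2]$. Then the sparse noisy parity problem can be solved in time $T\cdot\mathrm{poly}(p)$ with probability at least $2/3-o(1)$ as $p\to\infty$.*

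## 4 Examples

### 4.1 Perturbed distributions and latent variable models

Let $Z$ have any law on the feature space. Obtain $X$ by redrawing each coordinate from $\mu_j$ with probability $\eta$, independently. Assumption 3.1 then holds for resampling kernels with $B=1/\eta$. The same is true of latent class models, hidden Markov models and generative models with factorized decoders, provided that $\nu_j^z\ge\eta\mu_j$. The number of latent states is unrestricted, and the correlation matrix may have eigenvalues of order $p$.

### 4.2 Measurement error

Let $X=Z+\xi$, where $Z\in\mathbb R^p$ is arbitrary and the errors $\xi_j$ are independent of each other and of $Z$. Suppose their log-densities are $\lambda$-Lipschitz, as for Laplace, logistic and Student errors. Then the shift kernel satisfies Assumption 3.1 with $B=e^{\lambda h}$.

For Gaussian errors of variance $v$ and $Z\in[0,1]^p$, apply the shift only when $x_j\in[0,1]$. Comparing densities gives $B=1+\exp\{(2h+h^2)/(2v)\}$.

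### 4.3 Markov random fields

The noise need not be visible in the description of $P$.

**Proposition 4.1.** *Let $P$ have a bounded positive density relative to $\mu_1\otimes\dots\otimes\mu_p$. Suppose the conditional density of each $X_j$ given the other features is at least $\beta>0$, and depends on at most $\Delta\ge1$ of them. Then Assumption 3.1 holds for resampling kernels with $B=e(\Delta+1)/\beta$.*

Thus Theorem 3.5 applies to bounded-degree Ising and Potts models with bounded parameters, however slowly they mix. The algorithm does not need to know the graph.

## 5 Conclusion

We have shown that data rows and calls to a black box suffice to screen its interactions in polynomial time, provided that each feature carries some noise. Strong dependence does not obstruct the search. It does affect how well the selected components can approximate the black box, and we have determined the optimal exponent of $s$ in that loss.

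The results are theoretical. The constants and exponents are large, and we have not tested the algorithm on data. It remains open whether the list length $\tau^{-3}$ can be lowered to $\tau^{-1}$, and whether the factor $K!$ in Theorem 3.7(b) is needed.

## Appendix A: Proofs

### A.1 Preliminaries

For fixed $z$, let $\|\cdot\|_z$ denote the norm of $L^2(\bigotimes_j\nu_j^z)$ and the associated operator norm. Let $\mathsf E_j$ integrate $x_j$ against $\nu_j^z$. Operators on different coordinates commute, and $\|u\|^2=\mathbb E\|u\|_Z^2$. Since $(Q_ju)^2\le Q_j(u^2)$, Assumption 3.1 gives
$$\|Q_j\|_z\le\sqrt B,\qquad\|D_j\|_z\le2\sqrt B. \tag{4}$$

The Hoeffding decomposition under this product law is the orthogonal sum $u=\sum_Su_S^z$, where
$$u_S^z=\prod_{j\in S}(I-\mathsf E_j)\prod_{j\notin S}\mathsf E_j\,u.$$
Put $V_S(u)=\mathbb E\|u_S^Z\|_Z^2$, so that $\sum_SV_S(u)=\|u\|^2$. Both $\sigma_S$ and $V_S^{1/2}$ are seminorms.

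The operator $D_j$ annihilates functions that do not depend on $x_j$. Hence $\mathbb E[D_Su\mid X_S,Z=z]=D_Su_S^z$, and (4) gives
$$\sigma_S^2(u)\le(4B)^{|S|}V_S(u). \tag{5}$$
For resampling kernels, $(I-\mathsf E_j)Q_j=0$. The orthogonal projection $\prod_{j\in S}(I-\mathsf E_j)$ then maps $D_Su_S^z$ to $u_S^z$, so
$$V_S(u)\le\sigma_S^2(u). \tag{6}$$

### A.2 Proof of Theorem 3.2

The idea is to invert the jitter. Inversion costs a factor of first order in the amount of jitter, but only of second order on a coordinate that is then averaged out.

Fix $z$ and put $t_j=\theta m_j$. By (4), $\|\alpha D_j\|_z\le\theta/4\le1/4$. Thus $R_j=(I-\alpha D_j)^{-m_j}$ exists, and its power series gives
$$\|R_j-I\|_z\le(1-\theta/4)^{-m_j}-1\le e^{t_j/3}-1.$$
Since $2t/3\le t^2+1/9$, it follows that
$$\|R_j\|_z^2\le e^{2t_j/3}\le2e^{t_j^2}. \tag{7}$$

On $L^2(\nu_j^z)$ we have $\mathsf E_jR_ju=\langle R_j^*1,u\rangle$. Because $R_j1=1$, the function $R_j^*1-1$ is orthogonal to $1$. Therefore
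$$\|\mathsf E_jR_j\|_z^2=1+\|R_j^*1-1\|_z^2\le1+(e^{t_j/3}-1)^2\le e^{t_j^2}. \tag{8}$$
For the last step, use $e^{t/3}-1\le t$ when $t\le3$, and $1+(e^{t/3}-1)^2\le e^{2t/3}$ when $t>3$.

Now
$$\mathbb E[D_Sf\mid X_S,Z=z]=\Big(\prod_{j\notin S}\mathsf E_jR_j\Big)\Big(\prod_{j\in S}R_j\Big)D_{S\setminus U}\,T_mD_Uf.$$
By (4), (7) and (8), its squared norm is at most $2^{|S|}\omega(m)(4B)^{|S\setminus U|}\|T_mD_Uf\|_z^2$. Average over $z$ and use $\|T_mD_Uf\|^2=4^{|U|}W(U,m)$. ∎

Bounds (7) and (8) also hold for $(I-\alpha D_j)^{m_j}$, with the same proof. Hence a query point $\widetilde X$ for the pair $(U,m)$ satisfies $|\mathbb E\,u(\widetilde X)|^2\le(2B)^{|U|}\omega(m)\|u\|^2$. Taking $u$ to be an indicator proves the remark after Theorem 3.5.

### A.3 Proof of Theorem 3.3

Let $v=2^{-|U|}T_mD_Uf$. Then $|v|\le1$, $\|v\|^2=W$, and $\|D_jv\|^2=4W(U\cup\{j\},m)$ for $j\notin U$. Pointwise,
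$$(v-\alpha D_jv)^2=(1-\alpha)v^2+\alpha(Q_jv)^2-\alpha(1-\alpha)(D_jv)^2.$$
Take expectations, and use $(Q_jv)^2\le Q_j(v^2)$ and $\alpha\le1/2$. This gives
$$W(U,m+e_j)\le W+\alpha c_j-2\alpha W(U\cup\{j\},m),\qquad c_j=\mathbb E[Q_j(v^2)-v^2].$$
We set $a_j=|c_j|$. It remains to bound the Euclidean norm $|c|$.

Let $\ell_j$ be the density of $\nu_j^ZQ_j$ with respect to $\nu_j^Z$, evaluated at $X_j$. Then $c_j=\mathbb E[v^2(\ell_j-1)]$. Given $Z$, the $\ell_j$ are independent, lie in $[0,B]$ and have mean one. For $\lambda\in\mathbb R^p$, apply Jensen's inequality with the probability weight $v^2/W$, and then Hoeffding's lemma:
$$\exp\frac{\langle\lambda,c\rangle}{W}\le\mathbb E\Big[\frac{v^2}{W}\exp\sum_j\lambda_j(\ell_j-1)\Big]\le\frac1W\exp\frac{B^2|\lambda|^2}{8}.$$
The choice $\lambda=4c/(B^2W)$ yields $2|c|^2/(B^2W^2)\le\log(1/W)$. ∎

### A.4 Proof of Lemma 3.4

An admissible jitter has $\sum_jm_j\le\sum_jm_j^2\le2L/\theta^2$. Also $K\le L$. There are therefore at most $(p+1)^{3L/\theta^2}$ admissible pairs. We may regard the simulation randomness for all of them as drawn in advance.

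For a fixed pair, the products $Y_iY_i'$ are independent, lie in $[-1,1]$ and have mean $W(U,m)$. By Hoeffding's inequality, the error exceeds $\zeta$ with probability at most $2e^{-n\zeta^2/2}$. Clipping does not increase the error. A union bound finishes the proof. ∎

### A.5 Proof of Theorem 3.5

We work on the event of Lemma 3.4. Note that $\gamma\le1/16$.

**Only admissible pairs are used.** While a set $S$ is processed, the current value of $\Phi$ never increases, and it starts at most at $\Phi(S,0)\le1$. Whenever the test is passed, we have both $\omega^2\widehat W\le1$ and $\omega\widehat W\ge\gamma$. Hence
$$\omega(m)\le1/\gamma,\qquad\widehat W(S,m)\ge\gamma^2,\qquad\Phi(S,m)\ge\gamma. \tag{9}$$
In particular $\theta^2\sum_jm_j^2\le L$. Since $\gamma\sqrt L\le1$,
$$\omega(m+e_j)\le\omega(m)\,e^{2\theta\sqrt L+\theta^2}\le2/\gamma.$$
Every jitter evaluated is zero, or has passed a test, or is one step from a jitter that has. So all evaluated pairs are admissible. Each move lowers $\Phi$ by the factor $e^{-\theta^2}$ or more, so by (9) a set passes the test at most $1+L/\theta^2$ times.

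**Strong interactions are kept.** Suppose $|S|\le K$ and $\sigma_S^2(f)\ge\tau$, and let $U\subseteq S$. Theorem 3.2 gives $\omega(m)W(U,m)\ge2\gamma$ for every $m$. At an admissible pair,
$$\omega(m)\widehat W(U,m)\ge2\gamma-2\zeta/\gamma\ge\gamma.$$
Thus no subset of $S$ is rejected. By induction on size, all of them are examined and accepted. This proves part 1.

**An accepted set has few surviving extensions.** Let $U$ be accepted, with $|U|<K$. Write $m=m_U$ and $w=\widehat W(U,m)$. By (9), $\zeta\le\theta^2w/4$. No move was available at $m$, so for every $j$,
$$\widehat W(U,m+e_j)>w\,e^{-\theta^2-2\theta^2(2m_j+1)}\ge w\,(1-3\theta^2-4\theta^2m_j).$$
Allowing for two estimation errors,
$$W(U,m)-W(U,m+e_j)\le4\theta^2(1+m_j)\,w.$$
For $j\notin U$, Theorem 3.3 now gives
$$W(U\cup\{j\},m)\le\tfrac12a_j+16\sqrt B\,\theta(1+m_j)\,w.$$

Define $r_{U,j}=a_j/w+32\sqrt B\,\theta m_j$. Add $\zeta$ to the last inequality and multiply by $\omega(m)^2$. Since $\omega(m)^2w=\Phi(U,m)\le1$ and $16\sqrt B\,\theta+\theta^2/4\le\gamma/2$, we obtain
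$$\Phi(U\cup\{j\},m)\le\tfrac12r_{U,j}\,\Phi(U,m)+\tfrac12\gamma.$$
Consequently,
$$\Phi(U\cup\{j\},m_U)\ge\gamma\quad\Longrightarrow\quad\Phi(U\cup\{j\},m_U)\le r_{U,j}\,\Phi(U,m_U). \tag{10}$$
Moreover $\gamma^3\le w/2\le W(U,m)\le2w$, so Theorem 3.3 gives $\sum_ja_j^2\le6B^2Lw^2$. Together with $\theta^2\sum_jm_j^2\le L$, this yields
$$\sum_jr_{U,j}^2\le12B^2L+2048BL\le2060B^2L. \tag{11}$$

**Counting.** Let $\mathcal P_k$ consist of the sets in $\mathcal S_k$ that pass their first test, so that $\mathcal C_k\subseteq\mathcal P_k$. Let $\phi_S\in[\gamma,1]$ be the starting value of $\Phi$ for such a set.

Take $S\in\mathcal P_k$ with $k\ge1$, and any of its $k$ ancestors $U=S\setminus\{j\}$. The starting rule gives $\gamma\le\phi_S\le\Phi(S,m_U)$. Since $\Phi(U,m_U)\le\phi_U$, (10) gives $\phi_S\le r_{U,j}\phi_U$. Square this and sum over all pairs $(S,U)$. By (11),
$$k\sum_{S\in\mathcal P_k}\phi_S^2\le2060B^2L\sum_{U\in\mathcal P_{k-1}}\phi_U^2.$$
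It follows that $\gamma^2|\mathcal P_k|\le(2060B^2L)^k/k!$. Using $\sum_kL^k/k!\le1/\gamma$,
$$\sum_{k=0}^K|\mathcal P_k|\le(2060B^2)^K\gamma^{-3}\le8(17B)^{5K}\tau^{-3}=:N.$$
This proves part 2.

At most $1+pN$ sets are examined, and starting each takes at most $K+1$ estimates. At most $N$ sets go further, and each of these takes at most $p(1+L/\theta^2)$ more. An estimate takes $2n$ calls to $f$, and a call takes at most $3L/\theta^2$ draws from the kernels. Finally, $N$, $L$, $1/\theta$ and $1/\zeta$ are all $M^{O(1)}$. This proves part 3. ∎

### A.6 Proof of Corollary 3.6

If $S\notin\mathcal F$, then $D_Sf_0=0$. If $S\in\mathcal F\setminus\mathcal R$, then $\sigma_S^2(f)<\tau$, and (5) gives
$$\sigma_S^2(f_0)\le2\tau+2(4B)^KV_S(f-f_0).$$
Sum over $S\in\mathcal F\setminus\mathcal R$. ∎

### A.7 Proof of Theorem 3.7

Let $g\in\mathcal H_{\mathcal F}$. Put $\mathcal G=\mathcal F\cap\mathcal R$, which is hierarchical, and $\mathcal M=\mathcal F\setminus\mathcal R$. Note that $g_S^z=0$ for $S\notin\mathcal F$. By (6), $V_S(f)<\tau$ for $S\in\mathcal M$. The triangle inequality gives
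$$V:=\sum_{S\in\mathcal M}V_S(g)\le\big(\|f-g\|+\sqrt{s\tau}\big)^2.$$
It suffices to find $h\in\mathcal H_{\mathcal G}$ with $\|g-h\|^2\le\kappa V$. Indeed, since $\kappa\ge1$, we then have $\|f-h\|\le2\sqrt\kappa\,\|f-g\|+\sqrt{\kappa s\tau}$. Squaring and taking the infimum over $g$ proves the theorem.

**(a)** Let $\Pi_F=D_F\prod_{j\notin F}Q_j$. These operators sum to $I$, and $\Pi_Fu$ depends only on $x_F$. If $u$ depends only on $x_S$, then $\Pi_Fu=0$ unless $F\subseteq S$, in which case $\Pi_Fu=D_F\prod_{j\in S\setminus F}Q_ju$.

Set $h=\sum_{F\in\mathcal G}\Pi_Fg$. No set in $\mathcal M$ is contained in a set in $\mathcal G$. Hence, for almost every $z$,
$$g-h=\sum_{F\in\mathcal M}\Pi_Fg=\sum_{S\in\mathcal M}\ \sum_{F\in\mathcal M,\,F\subseteq S}\Pi_F\,g_S^z.$$
By (4), the inner sum has norm at most $(3\sqrt B)^K\|g_S^z\|_z$. Applying the Cauchy–Schwarz inequality and averaging over $z$ gives $\|g-h\|^2\le s(9B)^KV$.

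**(b)** Write $\mu_S=\bigotimes_{j\in S}\mu_j$, and let $P_{S^c}$ be the law of $X_{S^c}$. All the measures used below have densities bounded above and below relative to one another, so they have the same square-integrable functions. Define
$$\beta_Su(x_S)=\int D_Su(x_S,y)\,P_{S^c}(dy).$$
Then $\beta_S\beta_S=\beta_S$, and $\beta_S$ annihilates functions of $x_F$ unless $F\supseteq S$. For $S\in\mathcal G$, in decreasing order of size, set
$$h_S=\beta_S\Big(g-\sum_{F\in\mathcal G,\,F\supsetneq S}h_F\Big).$$
Let $h=\sum_{S\in\mathcal G}h_S$ and $u=g-h$. By construction, $\beta_Su=0$ for all $S\in\mathcal G$.

Put $\mathcal E_S=\int(D_Su)^2\,d(\mu_S\otimes P_{S^c})$. For $S\in\mathcal G$ and fixed $x_S$, the function $D_Su(x_S,\cdot)$ has mean zero under $P$. Apply (3) to it and integrate over $x_S$. Since $P_{S^c}\le B\,\mu_j\otimes P_{S^c\setminus\{j\}}$, we get
$$\mathcal E_S\le\Lambda B\sum_{j\notin S}\mathcal E_{S\cup\{j\}}\qquad(S\in\mathcal G). \tag{12}$$

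If $S\notin\mathcal G$, then $D_Su=D_Sg$, which vanishes unless $S\in\mathcal M$. For $S\in\mathcal M$ we have $D_Sg=D_S\sum_{F\supseteq S}g_F^z$, and $D_S$ is an orthogonal projection under $\mu_S\otimes\bigotimes_{j\notin S}\nu_j^z$. Using $\mu_j\le B\nu_j^z$ and averaging over $z$,
$$\mathcal E_S\le B^K\sum_{F\in\mathcal M,\,F\supseteq S}V_F(g).$$

Start from $\mathcal E_\emptyset=\|u\|^2$ and apply (12) until every index has left $\mathcal G$. A set $S$ is reached by at most $|S|!$ chains. Each $F\in\mathcal M$ has at most $2^K$ subsets, so
$$\|u\|^2\le K!\,(\Lambda B)^K\sum_{S\in\mathcal M}\mathcal E_S\le K!\,(2\Lambda B^2)^K\,V.\qquad∎$$

### A.8 Proof of Theorem 3.8

We may assume that $b_0\ne0$ and that Gaussian elimination has found a set $J$, of any size, with $b_0=\sum_{j\in J}b_j$. Otherwise the instance is trivial.

Choose an integer $r\ge9$, depending only on $K$, such that
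$$\varphi(K)\,(2^Kr)^{1-c}\,4^{K+1}/r\le1/8.$$
Let $r'\ge r$ be the least odd integer with $4d\,e^{-r'/8}\le1/r$.

Let $Z$ be a uniform vector over $\mathbb F_2$, and put $y_j=(-1)^{\langle b_j,Z\rangle}$ for $0\le j\le d$. The features are
$$X_{j,l}=y_j\,\xi_{j,l}\qquad(1\le j\le d,\ 1\le l\le r'),$$
where the $\xi_{j,l}$ are independent signs of mean $1/2$, independent of $Z$. Assumption 3.1 holds with $B=2$. Define
$$f(x)=\prod_{j\in J}\operatorname{sign}\Big(\sum_lx_{j,l}\Big).$$
Both $P$ and $f$ can be simulated efficiently. By Hoeffding's inequality, $\|f-y_0\|^2\le4d\,e^{-r'/8}\le1/r$. Run the algorithm with $s=2^Kr$ and $\varepsilon=1/8$.

Suppose $b_0=\sum_{j\in S}b_j$ with $|S|\le K$, and let
$$g=\frac1r\sum_{l=1}^r\prod_{j\in S}(2X_{j,l}).$$
Given $Z$, the $r$ terms are independent, with mean $y_0$ and variance at most $4^K$. Hence $\|f-g\|^2\le4^{K+1}/r$. The supports of these terms and their subsets form a hierarchical family of at most $s$ sets. So $\operatorname{err}(\mathcal R)\le1/4$ with probability at least $2/3$.

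In that case the distance from $y_0$ to $\mathcal H_{\mathcal R}$ is at most $1/2+1/3<1=\|y_0\|$. Therefore $\mathbb E[y_0\mid X_R]\ne0$ for some $R\in\mathcal R$. This forces $b_0$ to lie in the span of the at most $K$ vectors $\{b_j:(j,l)\in R\}$, since otherwise $y_0$ is a uniform sign independent of $X_R$.

We check this span condition for each $R\in\mathcal R$ and answer yes if it holds for one of them. The answer yes is never wrong, and it is given with probability at least $2/3$ on a yes instance. ∎

### A.9 Proof of Theorem 3.9

Let $S$ be the hidden set. Choose $f:\{\pm1\}^p\to\{\pm1\}$ uniformly at random, and let $\langle\cdot,\cdot\rangle$ be the inner product of the uniform law. Let $P$ have density
$$\frac{1+\frac12f\chi_S}{1+\frac12\langle f,\chi_S\rangle}.$$

The variable $\langle f,\chi_S\rangle$ has mean zero and variance $2^{-p}$. The variable $\langle f,D_Sf\rangle$ is the average over $x_{S^c}$ of $(2^{-K}\sum_{x_S}f\chi_S)^2$. These $2^{p-K}$ terms are independent, lie in $[0,1]$ and have mean $2^{-K}$, so their average has variance at most $2^{-p}$. By Chebyshev's inequality, with probability $1-o(1)$,
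$$|\langle f,\chi_S\rangle|\le0.1\cdot2^{-K},\qquad\langle f,D_Sf\rangle\ge0.9\cdot2^{-K}.$$
The density then lies in $[1/3,2]$, and
$$\big\|\mathbb E[D_Sf\mid X_S]\big\|\ge\mathbb E_P[\chi_SD_Sf]=\frac{\langle f,\chi_S\rangle+\frac12\langle f,D_Sf\rangle}{1+\frac12\langle f,\chi_S\rangle}\ge2^{-K-2}.$$
So the algorithm lists $S$ with probability at least $2/3-o(1)$.

We now simulate this experiment without knowing $S$. When the algorithm asks for a row, take a noisy parity example $(x,y)$, return $x$, and record $f(x)=y$. When it calls $f$ at an unrecorded point, draw and record a uniform sign.

To compare the two experiments, generate the true rows by rejection sampling. Propose a uniform $x$ and accept it with probability $\frac12(1+\frac12f(x)\chi_S(x))$, revealing the values of $f$ only when needed. Consider the variant in which every proposal receives a fresh sign and rejected proposals are forgotten. Its accepted pairs are exactly noisy parity examples, so this variant is our simulation.

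The experiments agree unless a proposal repeats an earlier point, or a call hits a rejected proposal. In the variant, each proposal is accepted with probability $1/2$, and the rejected points are uniform and independent of what the algorithm sees. The probability of disagreement is therefore $O(T^22^{-p})=o(1)$.

Finally, test each of the at most $T$ listed sets on $O(p)$ fresh examples. The label has correlation $1/2$ with $\chi_S$ and correlation zero with every other parity. By Hoeffding's inequality and a union bound, this identifies $S$ with probability $1-o(1)$ whenever it is listed. ∎

### A.10 Proof of Proposition 4.1

The induction is modeled on the proof of the Lovász local lemma. Let $\rho$ be the density of $P$, and put
$$\eta=\frac{\beta}{e(\Delta+1)},\qquad\rho_A=\prod_{i\in A}(I-\eta Q_i)\,\rho.$$
We show by induction on $|A|$ that
$$\rho_A>0\qquad\text{and}\qquad Q_j\rho_A\le(e/\beta)\,\rho_A\quad\text{for all }j\notin A. \tag{13}$$

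Assume (13) for all proper subsets $C$ of $A$. For $i\in A\setminus C$ it gives
$$\Big(1-\frac1{\Delta+1}\Big)\rho_C\le\rho_{C\cup\{i\}}\le\rho_C. \tag{14}$$
Together with $\rho_\emptyset=\rho>0$, this shows that $\rho_A>0$.

Fix $j\notin A$, and let $\pi_j=\rho/Q_j\rho\ge\beta$ be the conditional density of $X_j$. Remove from $A$ the at most $\Delta$ features on which $\pi_j$ depends, and call the result $A'$. Applying (14) at most $\Delta$ times gives $e^{-1}\rho_{A'}\le\rho_A\le\rho_{A'}$.

For $i\in A'$, the operator $Q_i$ commutes with $Q_j$ and with multiplication by $\pi_j$. The identity $\rho=\pi_jQ_j\rho$ therefore implies $\rho_{A'}=\pi_jQ_j\rho_{A'}$. Hence
$$Q_j\rho_A\le Q_j\rho_{A'}\le\rho_{A'}/\beta\le(e/\beta)\,\rho_A,$$
which proves (13).

It follows that $\rho_*=(1-\eta)^{-p}\rho_{[p]}$ is a probability density. Since $Q_j^2=Q_j$,
$$\{(1-\eta)I+\eta Q_j\}(I-\eta Q_j)=(1-\eta)I,$$
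and so $\rho=\prod_j\{(1-\eta)I+\eta Q_j\}\,\rho_*$. Thus $X$ can be generated by drawing $Z$ from $\rho_*$ and redrawing each coordinate from $\mu_j$ with probability $\eta$, independently. The conditional laws are $\nu_j^z=(1-\eta)\delta_{z_j}+\eta\mu_j\ge\eta\mu_j$, so Assumption 3.1 holds with $B=1/\eta$. ∎
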